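# Matrix Completion Patterns of Singularity Degree Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singularity degree of a graph is the largest number of facial reduction steps that a positive semidefinite completion problem with this pattern can require. It is known to be at most one exactly for chordal graphs, and to equal two for cycles of length at least four. We determine all graphs of singularity degree at most two. They are the graphs that exclude sixteen induced minors on six to eight vertices. Equivalently, they are built by clique sums and coning from the octahedron and from series-parallel graphs in which certain vertices of degree two are replaced by chordal graphs. The class can be recognized in polynomial time, and it is also the answer for Euclidean distance completions. It marks a gap for one-step facial reduction along the log-determinant path. Inside the class the vanishing eigenvalues are $O(\alpha^{1/2})$ for all data, while every other pattern has data for which one of them is at least of order $\alpha^{1/3}$.

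## 1 Introduction

A *partial matrix* $a$ with pattern $G=(V,E)$, $|V|=n$, prescribes the diagonal of a symmetric matrix and the entries indexed by $E$. Its positive semidefinite (PSD) completions form the spectrahedron

$$\mathcal F=\mathcal L\cap\mathbb S^n_+,\qquad \mathcal L=\{X\in\mathbb S^n: X_{uv}=a_{uv}\text{ if }u=v\text{ or }uv\in E\}.$$

We always assume $\mathcal F\neq\emptyset$, and $r$ denotes the largest rank in $\mathcal F$.

If $r<n$, strict feasibility fails. Facial reduction [4] restores it, and the number of steps needed is the *singularity degree* $\operatorname{sd}(G,a)$ of Sturm [16]. Sremac, Woerdeman and Wolkowicz [14] proposed to replace these steps by the single parametric path

$$X(\alpha)=\arg\max\{\log\det X: X\in\mathcal F(\alpha)\},\qquad \mathcal F(\alpha)=(\mathcal L+\alpha I)\cap\mathbb S^n_+ .$$

They proved that it converges to a matrix of rank $r$ as $\alpha\searrow0$, and they studied it in detail on cycles. The difficulty they left open is reading off $r$, because $\lambda_{r+1}(X(\alpha))$ may vanish very slowly. This eigenvalue is $O(\alpha)$ exactly when the singularity degree is at most one [15], and it is $O(\alpha^{1/2})$ at degree two. See [13] for recent work on singularity degree and numerical error.

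The singularity degree of an instance is hard to determine numerically, but the pattern is known exactly. This leads to the graph parameter $\operatorname{sd}(G)=\max_a\operatorname{sd}(G,a)$. Drusvyatskiy, Pataki and Wolkowicz [7] showed that chordal graphs have $\operatorname{sd}(G)\le1$, and Tanigawa [17] proved the converse. Tanigawa also showed that clique sums of chordal graphs and $K_4$-minor-free graphs have $\operatorname{sd}(G)\le 2$, and that $\operatorname{sd}$ is unbounded on graphs of treewidth three. To our knowledge, his sufficient condition is the best previous result on the following problem, which asks for the patterns that behave no worse than a cycle.

**Problem 1.1.** Determine the graphs $G$ with $\operatorname{sd}(G)\le2$.

We solve this problem completely. A *hole* is an induced cycle of length at least four, and $\vee$ denotes the join of graphs. Call a graph *inflated* if it is obtained from a $K_4$-minor-free graph as follows. Choose a set, possibly empty, of pairwise non-adjacent vertices of degree two. Replace each of them by a connected chordal graph on at least two vertices, all joined to its two neighbors.

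Let $\mathcal O$ consist of the following sixteen graphs.

- **(O1)** The eight graphs on six vertices formed by two 4-holes with a common edge, together with at least one further edge. These include $K_{3,3}$ and the triangular prism.
- **(O2)** A 5-hole with a vertex adjacent to exactly four of its vertices.
- **(O3)** The five graphs $\overline{K_2}\vee H$, where $H$ is a 4-hole with a vertex that is not adjacent to all of it.
- **(O4)** $\overline{K_2}\vee C_5$.
- **(O5)** $K_{2,2,2,2}$.

**Theorem 1.2.** *For every graph $G$ the following are equivalent.*

1. $\operatorname{sd}(G)\le2$.
2. *For every partial matrix with pattern $G$ and $r<n$, we have $\lambda_{r+1}(X(\alpha))=O(\alpha^{1/2})$.*
3. *No graph in $\mathcal O$ is an induced minor of $G$.*
4. *$G$ is obtained by clique sums from graphs $K_m\vee G_0$, $m\ge0$, where $G_0$ is inflated or is the octahedron $K_{2,2,2}$.*

*If these conditions fail, then some partial matrix with pattern $G$ has $\lambda_{r+1}(X(\alpha))\ge\gamma\alpha^{1/3}$ for some $\gamma>0$ and all small $\alpha$.*

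The class is considerably larger than the one given by the sufficient condition of [17]. It contains all wheels and all graphs $\overline{K_2}\vee H$ with $H$ chordal, and it is closed under coning. Earlier classifications of this kind concern completability by clique conditions [8], completability by cycle conditions [1, 10, 11], and sparsity order two [12].

Section 2 collects background. Section 3 shows that two steps suffice for the graphs in item 4, and Section 4 constructs instances that need three. Section 5 contains the structure theorem that joins these two bounds. Section 6 treats cyclic band matrices and Euclidean distances.

## 2 Notation and Background

Graphs are finite and simple, and $N(v)$ is the set of neighbors of $v$. An *induced minor* is obtained by deleting vertices and contracting edges. Its vertices correspond to disjoint connected *branch sets*. A *clique sum* identifies a clique of one graph, possibly empty, with a clique of another, and deletes no edges. A graph is *prime* if no clique, including the empty one, is a cutset. A vertex is *universal* if it is adjacent to all others.

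We use the following standard facts [6]. A prime chordal graph is complete. The maximal cliques of a chordal graph can be ordered so that each meets the union of the earlier ones inside one earlier clique. A graph with a $K_4$ minor contains a subdivision of $K_4$. A $K_4$-minor-free graph on at least two vertices is a spanning subgraph of a *2-tree*, that is, a graph grown from an edge by repeatedly attaching a triangle along an edge.

Vectors indexed by subsets of $V$ are extended by zeros. The next lemma is well known; see [8] and [17, Lemma 4.1].

**Lemma 2.1 (gluing).** *Let $X_1,X_2\succeq0$ be indexed by $V_1,V_2$ and agree on $V_1\cap V_2$. They have a common PSD extension whose kernel is $\ker X_1+\ker X_2$.*

*Proof.* Choose Gram vectors that coincide on $V_1\cap V_2$, and whose components orthogonal to the span of these common vectors lie in mutually orthogonal spaces. The spans of the two families then meet only in the span of the common vectors. Hence every linear dependency is a sum of dependencies on $V_1$ and on $V_2$. ∎

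### 2.1 Facial Reduction for Completion Problems

A *relation* is a vector $z$ with $Xz=0$ for all $X\in\mathcal F$. The relations form a subspace $R_\infty$ of dimension $n-r$, equal to the kernel of any $\bar X\in\operatorname{relint}\mathcal F$. For a subspace $R\subseteq R_\infty$ put

$$\mathcal L_R=\{X\in\mathcal L: XR=0\}.$$

A *certificate over $R$* is a matrix $Y\succeq0$ with $\langle Y,X\rangle=0$ for all $X\in\mathcal L_R$. Let $R^+$ be the range of a certificate of maximum rank. Then $R\subseteq R^+\subseteq R_\infty$, and $R^+$ increases with $R$.

Passing from $R$ to $R^+$ is one facial reduction step with an exposing vector of maximum rank. By the theorem of the alternative [4], $R^+=R$ only if $R=R_\infty$. Thus, with $R_0=0$ and $R_{j+1}=R_j^+$,

$$\operatorname{sd}(G,a)=\min\{j:R_j=R_\infty\}.$$

In particular, $\operatorname{sd}(G,a)\le 2$ as soon as one PSD completion has its kernel in $R_2$. If $a'$ is the restriction of $a$ to an induced subgraph, then $R_j(a')\subseteq R_j(a)$.

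Call an entry *known over $R$* if it is constant on $\mathcal L_R$. We use two rules.

- **(K1)** If a principal submatrix is known over $R$, then its kernel lies in $R^+$.
- **(K2)** If $z\in R$ and all but one of the entries $X_{vu}$, $u\in\operatorname{supp}z$, are known over $R$, then so is the remaining one.

For (K1) take the certificates $zz^T$ with $z$ in that kernel. For (K2) use row $v$ of $Xz=0$.

We write $\mathcal N$ for the space of symmetric matrices that vanish on the diagonal and on $E$. It is the direction space of $\mathcal L$.

### 2.2 Eigenvalues on the Parametric Path

Part (a) of the next lemma is a special case of Sturm's estimates [16].

**Lemma 2.2.** *Let $0<\alpha\le1$ and $X\in\mathcal F(\alpha)$. The following hold with constants independent of $\alpha$ and $X$.*

*(a) If $z\in R_2$ is a unit vector, then $z^TXz=O(\alpha^{1/2})$.*

*(b) If $z\in R_\infty$ is a unit vector, then $\lambda_{r+1}(X(\alpha))\ge\gamma\, z^TXz$, where $\gamma>0$.*

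*Proof.* The matrices $X$ are uniformly bounded, since their diagonals are.

(a) Let $Y_j$ be a certificate over $R_{j-1}$ with range $R_j$. Since $\langle Y_1,X\rangle=\alpha\operatorname{trace}Y_1$, we have $Xw=O(\alpha^{1/2})$ for unit vectors $w\in R_1$. So $X$ is within $O(\alpha^{1/2})$ of the affine space $\mathcal L_{R_1}$, and $\langle Y_2,X\rangle=O(\alpha^{1/2})$.

(b) By optimality, $X(\alpha)^{-1}$ is orthogonal to $\mathcal N$. Hence $\langle X(\alpha)^{-1},X\rangle=n$, and so $X\preceq nX(\alpha)$. The same applies to $\bar X+\alpha I$. Let $w=y+\tau z$ with $y\in\operatorname{range}\bar X$. Then

$$\|y\|^2=O(w^T\bar Xw),\qquad \tau^2z^TXz\le2w^TXw+O(\|y\|^2).$$

It follows that $\|w\|^2z^TXz=O(w^TX(\alpha)w)$ on a subspace of dimension $r+1$. Now apply the Courant–Fischer theorem. ∎

## 3 Patterns That Need at Most Two Steps

### 3.1 Clique Sums, Cones and the Octahedron

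Part (a) below shows that our parameter agrees, for values at least one, with the unit-diagonal version in [17]. Part (b) is [17, Lemma 4.1].

**Lemma 3.1.** *Let $d\ge1$.*

*(a) If $\operatorname{sd}(G,a)\le d$ for all $a$ with unit diagonal, then $\operatorname{sd}(G)\le d$.*

*(b) A clique sum of graphs with $\operatorname{sd}\le d$ has $\operatorname{sd}\le d$.*

*(c) If $\operatorname{sd}(G)\le d$, then $\operatorname{sd}(K_1\vee G)\le d$.*

*Proof.* (a) Congruences preserve facial reduction, so positive diagonal entries can be scaled to one. Suppose $a_{vv}=0$, and obtain $a'$ by changing this entry to one. The relations of $a'$ are those of the restriction to $G-v$, and $R_\infty(a)=R_\infty(a')+\mathbb Re_v$. Certificates for $a'$ have a zero row $v$, so translation by $e_ve_v^T$ does not affect them. Hence $R_j(a')\subseteq R_j(a)$. Also $e_v\in R_1(a)$.

(b) Glue completions of maximum rank of the two restrictions. The kernel of the result lies in $R_d$.

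(c) Let $h$ be the new vertex. By (a) we may assume $a_{hh}=1$. The change of basis $e_v\mapsto e_v-a_{hv}e_h$, $v\neq h$, takes $\mathcal L$ to $\{1\oplus X':X'\in\mathcal L'\}$. Here $\mathcal L'$ belongs to the partial matrix $a_{uv}-a_{hu}a_{hv}$, which has pattern $G$. ∎

**Lemma 3.2.** $\operatorname{sd}(K_{2,2,2})\le2$.

*Proof.* Assume that the diagonal is one. If $R_1=0$ then $R_\infty=0$, so let $Y\ne0$ be a certificate over $R_0$. It vanishes on the three non-edges. If it were supported on one non-adjacent pair, it would be diagonal, and $\langle Y,X\rangle=\operatorname{trace}Y>0$ on $\mathcal L$. So the supports of vectors in $R_1$ meet at least two of the three pairs.

Each row has just one unspecified entry. By (K2), the entries of these two pairs are known over $R_1$. Let $u,u'$ be the third pair. The principal submatrices on $V-u$ and $V-u'$ are known over $R_1$, so their kernels lie in $R_2$. Gluing them gives a completion with kernel in $R_2$. ∎

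### 3.2 Inflated Graphs

We need a strict complementarity statement for interval constraints. It is a form of Tanigawa's theorem on signed patterns [18, Theorem 3.1], and it uses the angle coordinates of [2, 11]. We give a proof because we need positive multipliers on all tight bounds. A *correlation matrix* is a PSD matrix with unit diagonal.

**Lemma 3.3.** *Let $\Gamma$ be $K_4$-minor-free. Impose on the entries $x_e$, $e\in E(\Gamma)$, finitely many equations $x_e=c$ with $|c|<1$, and finitely many bounds $\ell\le x_e\le\ell'$ with $-1\le\ell<\ell'\le1$. Suppose that some correlation matrix satisfies them.*

*Then there are such a correlation matrix $X^0$, a matrix $Y\succeq0$ with range $\ker X^0$, and numbers $\mu_j>0$ with*

$$\langle Y,X\rangle+\sum_j\mu_js_j(X)=0\tag{3.1}$$

*for every symmetric $X$ with unit diagonal that satisfies the equations. Here the $s_j$ are the slacks of the inequalities that are tight at $X^0$.*

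*Proof.* The case of one vertex is trivial, so we may assume that $\Gamma$ is a 2-tree. By Lemma 2.1, values $x_e\in[-1,1]$ extend to a correlation matrix exactly when every triangle is PSD.

We first show, by induction on the size of $\Gamma$, that no entry $x_{uv}$ with $uv\in E(\Gamma)$ is forced to equal $1$ or $-1$. Each triangle $uvw$ carries two smaller 2-trees, attached at $uw$ and $vw$. By induction these allow values $x_{uw},x_{vw}\in(-1,1)$. So this branch allows an interval of positive length for $x_{uv}$. The feasible range of $x_{uv}$ is the intersection of these intervals with the constraints on $uv$. If it contains $\pm1$, then $uv$ carries no equation, and each of the intervals contains a one-sided neighborhood of that point. The claim follows.

Put $\theta_e=\arccos x_e$. For a triangle with angles $\theta_1,\theta_2,\theta_3$ and half-sum $\sigma$, the PSD condition says that the four slacks $\pi-\sigma$ and $\sigma-\theta_i$ are nonnegative [2]. Its determinant is

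$$4\sin\sigma\,\sin(\sigma-\theta_1)\sin(\sigma-\theta_2)\sin(\sigma-\theta_3).\tag{3.2}$$

The feasible angles therefore form a polytope. Let $\theta^0$ lie in its relative interior. By the claim, all its coordinates lie in $(0,\pi)$. So a singular triangle $t$ has exactly one vanishing slack, has rank two, and has a kernel spanned by one vector $z_t$. Gluing gives a correlation matrix $X^0$ whose kernel is spanned by the $z_t$.

The slacks that vanish at $\theta^0$ vanish on the whole polytope. By Farkas' lemma, a strictly positive combination of them vanishes on the affine space defined by the equations. Differentiate this identity at $\theta^0$ in the coordinates $x_e$. The slack of a bound contributes a positive multiple of $ds_j$. By (3.2), the slack of a triangle contributes a positive multiple of the differential of its determinant. The adjugate of that triangle is a positive multiple of $z_tz_t^T$.

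The affine functions $s_j(X)$ and $z_t^TXz_t$ vanish at $X^0$. We obtain (3.1) with $Y=\sum_t\nu_tz_tz_t^T$, where all $\nu_t>0$. ∎

**Proposition 3.4.** *Every inflated graph has singularity degree at most two.*

*Proof.* Assume that the diagonal is one. Let $T$ be the set of vertices that were not replaced. Form $\Gamma$ from $G[T]$ by joining the two neighbors of each replaced vertex. It is a minor of the original graph, so it has no $K_4$ minor. Each edge of $G[T]$ imposes an equation on $\Gamma$.

*The constraints imposed by the chordal pieces.* Let $Q$ be a maximal clique of a chordal piece with neighbors $y,y'$, and let $e=yy'$. Subtract suitable vectors supported on $Q$ from $e_y$ and $e_{y'}$, to obtain $f$ and $f'$ that are $X$-orthogonal to $\mathbb R^Q$. These can be chosen to depend only on the data. In this basis, the block of $X\in\mathcal L$ on $Q\cup\{y,y'\}$ is

$$X_Q\oplus\begin{pmatrix}\rho^2&x_e-m\\x_e-m&\rho'^2\end{pmatrix},$$

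where $X_Q$, $m$ and $\rho,\rho'\ge0$ are determined by the data. By (K1), $\ker X_Q\subseteq R_1$. There are two cases.

- If $\rho\rho'=0$, then $f$ or $f'$ lies in $R_1$. The block imposes the *equation* $x_e=m$, which holds on $\mathcal L_{R_1}$. Its whole kernel lies in $R_1$.
- If $\rho\rho'>0$, the block imposes the *bounds* $|x_e-m|\le\rho\rho'$, an interval of positive length in $[-1,1]$. The two slacks are positive multiples of $w^TXw$ for $w=f/\rho\pm f'/\rho'$. The kernel is spanned by $\ker X_Q$ and, if a bound is tight, the corresponding $w$.

*Contraction.* If $e=yy'$ carries an equation $x_e=\pm1$, then $e_y\mp e_{y'}\in R_1$, by (K1) or by the first case above. Contract all such edges to obtain $\Gamma'$, and choose a representative of each branch set.

On $\mathcal L_{R_1}$, each $x_e$ equals, up to a fixed sign, the entry between the representatives of its ends. If the two representatives coincide, then $x_e$ is known over $R_1$. In that case the constraints on $e$ hold automatically, and the vector $w$ of any tight bound on $e$ lies in $R_2$. All other constraints transfer to $\Gamma'$ and satisfy the hypotheses of Lemma 3.3.

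*The second step.* Apply Lemma 3.3 to $\Gamma'$, and express each slack in (3.1) through its vector $w$. This gives a certificate over $R_1$. Its range contains $\ker X^0$ and every $w$ that belongs to a tight transferred bound.

Extend $X^0$ to $T$ by repeating rows and columns with the appropriate signs. This adds only vectors of $R_1$ to the kernel. Then glue on the blocks $Q\cup\{y,y'\}$ one at a t, using a clique ordering of each chordal piece as in Section 2. The result is a PSD completion with kernel in $R_2$. ∎

## 4 Generating Instances That Need Three Steps

A *chain* for a graph $F$ consists of the following objects:

- linearly independent vectors $z_1,z_2,z_3$;
- a matrix $X_0\succeq0$ with positive diagonal and kernel $\operatorname{span}\{z_1,z_2,z_3\}$, such that $z_3$ is a relation of the partial matrix obtained by restricting $X_0$ to $F$;
- matrices $\Delta,\Delta'\in\mathcal N$ with

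$$\Delta z_1=0,\qquad z_2^T\Delta z_2=z_2^T\Delta z_3=0,\qquad z_3^T\Delta z_3=2,\tag{4.1}$$

$$z_1^T\Delta'z_1=z_1^T\Delta'z_2=0,\qquad z_2^T\Delta'z_2=2.\tag{4.2}$$

**Lemma 4.1.** *Given a chain, there is $\gamma>0$ such that for all small $\alpha>0$ some $X\in\mathcal L$ has $X\succeq-\alpha I$ and $z_3^TXz_3\ge\gamma\alpha^{1/3}$.*

*Proof.* Evaluate the quadratic form of $X_0+t\Delta+\kappa t^2\Delta'+\kappa't^3I$ at

$$y+t^{-3/2}\eta_1z_1+t^{-1}\eta_2z_2+t^{-1/2}\eta_3z_3,\qquad y\in\operatorname{range}X_0 .$$

By (4.1) and (4.2), as $t\searrow0$ this form in $(y,\eta)$ converges to

$$\big(y^TX_0y+2\eta_2\,y^T\Delta z_2+2\kappa\eta_2^2\big)+\big(2\eta_3^2+2\kappa\eta_1\eta_3\,z_1^T\Delta'z_3+\kappa'\|z_1\|^2\eta_1^2\big).$$

The limit is positive definite if we choose first $\kappa$ and then $\kappa'$ large. So the matrix is positive definite for small $t$. Take $\alpha=\kappa't^3$ and $X=X_0+t\Delta+\kappa t^2\Delta'$. Then $z_3^TXz_3=2t+O(t^2)$. ∎

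**Lemma 4.2.** *Every graph in $\mathcal O$ has a chain.*

*Proof.* First let $F\neq\overline{K_2}\vee C_5$. We claim that $F$ has an edge $xx'$ with the following two properties, where the contracted vertex is again called $x$.

- $F/xx'$ consists of a hole $q_1q_2q_3q_4$ and a clique $K$ that is completely joined to $q_1,q_2,q_3$.
- The clique $K\cup\{q_1,q_2\}$ contains $x$, and also two vertices $u,u'$ such that $xx'u'u$ is a hole of $F$.

We check each type in turn.

- For (O1), label the two holes $xx'q_2q_1$ and $q_1q_2q_3q_4$ so that $q_3$ is adjacent to $x$ or $x'$. Take $K=\{x\}$ and $(u,u')=(q_1,q_2)$.
- For (O2), let the hole be $xx'q_2q_3q_4$, where the sixth vertex $h$ is not adjacent to $x'$. Take $q_1=x$, $K=\{h\}$ and $(u,u')=(h,q_2)$.
- For (O3), let $\overline{K_2}=\{x,u'\}$, and let $x'$ be the extra vertex, not adjacent to $u=q_1$. Take $K=\{x,u'\}$.
- For (O5), write $F$ as the join of the holes $xx'u'u$ and $q_1q_2q_3q_4$. Take $K=\{x,u,u'\}$.

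Now set

$$z_1=e_x-e_{x'},\qquad z_2=e_{q_1}-e_{q_2}-\sum_{k\in K}e_k,\qquad z_3=e_{q_4}-e_{q_1}-e_{q_3}.$$

Assign orthonormal vectors to $K\cup\{q_2,q_3\}$, and define the other three vectors by these dependencies. Let $X_0$ be the Gram matrix.

By (K1), $z_1\in R_1$. By (K2), the entries on all edges of $F/xx'$ are then known, so $z_2\in R_2$. Row $q_3$ now makes $X_{q_1q_3}$ known, so $z_3\in R_3$.

On $F/xx'$ put $\Delta_{q_1q_3}=1$ and $\Delta_{q_2q_4}=-1$. Extend $\Delta$ to $F$ by repeating row and column $x$. Writing $\zeta_v=\pm1$ for the nonzero coordinates of $z_2$, put $\Delta'_{xu'}=\zeta_x\zeta_{u'}$ and $\Delta'_{x'u}=\zeta_x\zeta_u$. Entries not determined by these rules and symmetry are zero. Both matrices lie in $\mathcal N$, and substitution gives (4.1) and (4.2).

For $\overline{K_2}\vee C_5$, with vertices $y,y'$ and hole $12345$, take

$$z_1=e_1-e_2-e_y,\qquad z_2=e_3-e_4-e_y-e_{y'},\qquad z_3=e_5-e_1-e_4,$$

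and assign orthonormal vectors to $y,y',2,4$. Then $z_1\in R_1$. Row $y'$ makes $X_{yy'}$ known, so $z_2\in R_2$. Row $2$ of $Xz_2=0$ gives $X_{24}$, and row $4$ of $Xz_1=0$ then gives $X_{14}$. So $z_3\in R_3$. Finally, (4.1) and (4.2) hold with

$$\Delta_{14}=\Delta_{24}=1,\quad\Delta_{35}=-1,\qquad\Delta'_{yy'}=1,\quad\Delta'_{13}=-1 .$$

∎

**Proposition 4.3.** *Suppose that $G$ has an induced minor in $\mathcal O$. Then some partial matrix with pattern $G$ and positive diagonal has a relation outside $R_2$, and has $\lambda_{r+1}(X(\alpha))\ge\gamma\alpha^{1/3}$ for small $\alpha$.*

*Proof.* Let $F\in\mathcal O$ be the induced minor, with the chain of Lemma 4.2. Let the columns of $M$ be the indicator vectors of the branch sets. Let $J$ be the diagonal indicator matrix of the deleted vertices. Put $\Phi(X)=MXM^T+J$, and let $a$ be the restriction of $\Phi(X_0)$ to $G$. Because the minor is induced, $\Phi$ maps the affine space $\mathcal L$ for $F$ into the one for $G$.

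By (K1), the rows within a branch set agree on $\mathcal L_{R_1}$. So a PSD completion of $a$ restricts, on representatives of the branch sets, to a PSD completion for $F$. Hence the copy $z$ of $z_3$ on these representatives is a relation of $a$.

If $X\succeq-(\alpha/n)I$, then $\Phi(X)\succeq-\alpha I$. Moreover $z^T\Phi(X)z=z_3^TXz_3$. Lemma 4.1 therefore gives $\tilde X\in\mathcal F(\alpha)$ with $z^T\tilde Xz\ge\gamma'\alpha^{1/3}$. Both claims follow from Lemma 2.2. ∎

## 5 The Structure Theorem

Call a graph *admissible* if it has no induced minor in $\mathcal O$. We begin with three facts about prime graphs.

**(P1)** If $G$ is prime and $B\subseteq V$ is not a clique, then every component of $G-B$ has two non-adjacent neighbors in $B$.

Indeed, otherwise its neighbors would form a clique cutset.

**(P2)** If $G[B]$ is prime and $P$ is an induced path between non-adjacent vertices of $B$, then $G[B\cup P]$ is prime.

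Indeed, after a clique is deleted, the rest of $B$ is connected, and every remaining vertex of $P$ is still joined along $P$ to one of its ends.

**(P3)** If $G$ is prime, not complete, and has no $K_4$ minor, then every cycle is a hole. Consequently any two vertices lie on a common hole.

Indeed, the ends of a chord do not form a cutset, so a path avoiding them joins the two sides of the cycle. This gives a $K_4$ minor. Likewise, a component of the complement of a triangle is adjacent to all three of its vertices. The last assertion holds because $G$ is 2-connected.

### 5.1 Attachments to a Hole

Let $C$ be a hole. The *attachments* of a set disjoint from $C$ are its neighbors on $C$. A vertex outside $C$ is *full* if it is adjacent to all of $C$. It is a *twin* of $b\in C$ if its attachments are exactly $b$ and the two neighbors of $b$ on $C$. These are the universal and twin wheels of structural graph theory; see [3].

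**Lemma 5.1.** *Let $C$ be a hole of an admissible graph. Let $D$ be a connected set, disjoint from $C$, with at least three attachments.*

*(a) The attachments are all of $C$ or three consecutive vertices.*

*(b) Any two adjacent attachments have a common neighbor in $D$.*

*(c) $D$ contains a twin or a full vertex.*

*Proof.* (a) Suppose not. Then there are attachments $p,p'$ with the following properties. One arc between them has a nonempty interior without attachments. The other has at least two interior vertices, including an attachment.

Contract $C$ to a hole $p\,g\,p'\,s'\,s$ accordingly, and contract $D$ to a vertex $h$. Then $h$ is adjacent to $p,p'$ and, say, $s'$, but not to $g$. If $h$ is adjacent to $s$, we have (O2). Otherwise the holes $h\,p\,g\,p'$ and $h\,p\,s\,s'$, with the edge $p's'$, give (O1).

(b) Suppose that $q,q'$ are adjacent attachments with no common neighbor in $D$. Contract the rest of $C$ to an edge $ss'$. Take $D$ minimal among its connected subsets that are adjacent to each of $q$, $q'$ and $\{s,s'\}$.

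Then $|D|\ge2$, so $D$ has two vertices that are not cut vertices of it. By minimality, each is the only neighbor in $D$ of one of the three targets. So one of them, $x'$, is the only neighbor in $D$ of $q'$, say. Contracting $D-x'$ to a vertex $x$ gives the hole $xx'q'q$, and hence (O1).

(c) Take $D$ minimal. If $|D|=1$, use (a). Otherwise every vertex of $D$ has at most two attachments. By (a) there are consecutive attachments $y,b,y'$. By (b) there are distinct $d,d'\in D$ adjacent to $y,b$ and to $b,y'$, respectively.

By minimality, $D$ is an induced path from $d$ to $d'$, the attachments of $D-d'$ are $y,b$, and those of $D-d$ are $b,y'$. Thus $(C-b)\cup D$ is a hole on which $b$ has at least four neighbors and a non-neighbor. This contradicts (a). ∎

An *ear* of $C$ is a minimal connected set, disjoint from $C$, with two non-adjacent attachments. By Lemma 5.1(c), an ear in an admissible graph is a full vertex, a twin, or the interior of an induced path with exactly two attachments. In the last two cases we call the ear *proper*, and its unique non-adjacent pair of attachments its *ends*.

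The next lemma singles out one diagonal of a 4-hole.

**Lemma 5.2.** *In an admissible graph, all proper ears of a 4-hole have the same ends.*

*Proof.* Let the hole be $y\,b\,y'\,c$. Suppose that $A$ and $A'$ are proper ears with ends $y,y'$ and $b,c$, respectively. By symmetry, $A$ is not adjacent to $c$, and $A'$ is not adjacent to $y'$. So no vertex of $A\cup A'\cup\{b\}$ is adjacent to both $c$ and $y'$.

If $A\cup A'$ is connected, this contradicts Lemma 5.1(b). Otherwise $A\cup\{y,c,y'\}$ is a hole on which the connected set $A'\cup\{b\}$ has the attachments $y,c,y'$. This gives the same contradiction. ∎

**Lemma 5.3.** *A prime admissible graph with an induced octahedron $O$ equals $K_m\vee O$ for some $m\geq0$.*

*Proof.* The set $U$ of vertices adjacent to all of $O$ is a clique, by (O5). Suppose that there are other vertices. By (P1), there is a minimal connected set $A$ outside $O\cup U$ that is adjacent to both vertices of a non-edge of $O$.

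If some vertex of $O$ has no neighbor in $A$, then contracting $A$ gives (O3). So $A$ is adjacent to all of $O$. By Lemma 5.1(c) and minimality, $A$ is a single vertex. This vertex lies in $U$, a contradiction. ∎

The following lemma is contained in the structure theory of cycle completable graphs [1, 10]. We include a short proof.

**Lemma 5.4.** *Let $G$ be prime and not complete. If no connected set has three attachments on a hole, then $G$ has no $K_4$ minor.*

*Proof.* We use induction, and may assume that $G$ is not itself a hole. Choose a hole $C$ and a component $D$ of $G-C$ with $|D|$ minimum. By (P1), $D$ has exactly two attachments, and they are non-adjacent.

An induced path between them through $D$ forms a hole with an arc of $C$. Any remaining part of $D$ would give a smaller component for this hole. So $D$ is a path of vertices of degree two.

A clique cannot separate two vertices of $C$, so $G-D$ is prime. By induction and (P3), all its cycles are holes. Now take a subdivision of $K_4$ in $G$. The set $D$ meets at most one of its subdivided edges, so some cycle through exactly three branch vertices avoids $D$. This cycle is a hole, and the rest of the subdivision has three attachments on it, a contradiction. ∎

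### 5.2 Bundles

A *bundle* is a connected set $H$, $|H|\ge2$, that is completely joined to two non-adjacent vertices and has no other neighbors outside itself.

Throughout this subsection, $G$ is prime and admissible, and has no universal vertex and no induced octahedron. Together with (O4), this gives:

> **(5.1)** The common neighbors of two non-adjacent vertices induce a chordal graph. Equivalently, the full vertices of a hole form a clique.

Call a triple $(y,y',H)$ *good* if the following hold:

- $y$ and $y'$ are non-adjacent;
- $H$ is a component of $G[N(y)\cap N(y')]$, and $|H|\ge2$;
- for each component $D$ of $G-H-\{y,y'\}$, the neighbors of $D$ in $H$ form a clique.

By (P1), each such $D$ is then adjacent to both $y$ and $y'$. We write $P^\circ$ for the interior of a path $P$.

**Lemma 5.5.** *Suppose that no hole of length at least five has a full vertex. Let $(y,y',H)$ be good, and let $P$ be an induced $y$–$y'$ path that avoids $H$. If some vertex of $H$ has no neighbor in $P^\circ$, then $H$ is a bundle.*

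*Proof.* If $x\in H$ has no neighbor in $P^\circ$, then $P+x$ is a hole. By Lemma 5.1(a), a neighbor of $x$ in $H$ is a twin of $x$ or is full. If it were full, $P^\circ$ would be a single vertex, and this vertex would belong to $H$. So it is a twin. Since $H$ is connected, no vertex of $H$ has a neighbor in $P^\circ$.

Suppose that a component $D$ of $G-H-\{y,y'\}$ has a neighbor $x\in H$. If $D$ does not contain $P^\circ$, its attachments on $P+x$ are exactly $y,x,y'$. By Lemma 5.1(c), it contains a vertex adjacent to all three. That vertex lies in $H$, a contradiction.

So $P^\circ\subseteq D$. Take a shortest path in $H\cup D$ from $H$ to $P^\circ$, with first vertex $x$ and interior $d_1,\dots,d_k$, $k\ge1$. Only $d_1$ has neighbors in $H$, and only $d_k$ has neighbors in $P^\circ$. Let $x'\in H$ be adjacent to $x$.

The set $\{x,d_1,\dots,d_k\}$ has at least four attachments on $P+x'$, so it is adjacent to all of this hole. Lemma 5.1(b), applied to the first and last edges of $P$, shows that $d_k$ is adjacent to $y$ and $y'$.

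Hence $\{d_1,\dots,d_k\}$ has the attachments $y,x,y'$ on $P+x$. Lemma 5.1(b), applied to $xy$ and $xy'$, shows that $d_1$ is adjacent to $y,x,y'$. So $d_1\in H$, again a contradiction. ∎

**Lemma 5.6.** *Assume that in every proper prime induced subgraph of $G$, any two non-adjacent vertices lie on a hole. Let $C_0$ be a hole with a full vertex $h$. Then $C_0$ has length four, and there is a good triple $(y,y',H)$ in which $H$ is not a clique.*

*Proof.* Let $B$ be maximal such that $C_0\subseteq B\subseteq N(h)$ and $G[B]$ is prime. Since $h$ is not universal, (P1) gives a minimal connected set $A$, disjoint from $B\cup\{h\}$, with two non-adjacent neighbors in $B$. Call these $y,y'$. Then $A$ is the interior of an induced $y$–$y'$ path. By (P2) and the maximality of $B$, we have $A\not\subseteq N(h)$.

*Step 1. Every hole $C\subseteq B$ through $y$ and $y'$ has length four, and $A$ is a proper ear of it with ends $y,y'$.*

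By minimality, $A$ is an ear of $C$. It is not a full vertex, by (5.1), since $h$ is full and $A\not\subseteq N(h)$. If $|C|\ge5$, then $A$ and the longer arc between $y$ and $y'$ form a hole on which $h$ has at least four neighbors and a non-neighbor. This contradicts Lemma 5.1(a).

By assumption there is such a hole, say $y\,b\,y'\,c$. Let $H$ be the component of $G[N(y)\cap N(y')]$ that contains $b,h,c$. It is not a clique.

*Step 2. The triple $(y,y',H)$ is good.*

Let $u,v\in H$ be non-adjacent. We claim that the hole $y\,u\,y'\,v$ has a proper ear with ends $y,y'$. For $\{u,v\}=\{b,c\}$, this ear is $A$. Otherwise some vertex of $H-\{u,v\}$ is not adjacent to both $u$ and $v$, for if all were, (5.1) would make $uv$ the only non-edge of $H$. That vertex is the required ear.

Suppose that a component of $G-H-\{y,y'\}$ is adjacent to both $u$ and $v$. Let $A'$ be the interior of an induced $u$–$v$ path through it. If $A'$ were adjacent to both $y$ and $y'$, then Lemma 5.1(b) would make its first vertex adjacent to $u,y,y'$, and so a member of $H$. Therefore $A'$ contains a proper ear with ends $u,v$. This contradicts Lemma 5.2.

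*Step 3. $B\subseteq H\cup\{y,y'\}$.*

Otherwise take a component of $G[B]-H-\{y,y'\}$. By Step 2 and (P1) for $G[B]$, it is adjacent to $y$ and $y'$, and it is not adjacent to one of $b,c$, say $b$.

Every common neighbor of $y,y'$ in $B$ is adjacent to $h$, and so lies in $H$. Thus an induced $y$–$y'$ path through this component has length at least three. With $b$ it forms a hole that contradicts Step 1.

Finally, $H$ is chordal by (5.1), so $C_0$ contains $y$ or $y'$. This vertex is adjacent to all of $H$. Hence $C_0$ has at most two vertices in $H$, and its length is four. ∎

### 5.3 Proof of the Classification

**Proposition 5.7.** *Every prime admissible graph $G$ has the form $K_m\vee G_0$, where $G_0$ is inflated or is the octahedron. Moreover, any two non-adjacent vertices of $G$ lie on a hole.*

*Proof.* We use induction on $|V|$, the case of one vertex being trivial. Deleting a universal vertex leaves a prime graph, and Lemma 5.3 deals with octahedra. So we may make the standing assumptions of Section 5.2.

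If no hole has a twin or a full vertex, then $G$ has no $K_4$ minor, by Lemmas 5.1(c) and 5.4. The second assertion then follows from (P3).

In the remaining cases we show that $G$ has a bundle. Lemma 5.6 applies by induction, so no hole of length at least five has a full vertex.

- Suppose that some hole has a full vertex. Take the good triple of Lemma 5.6. If $V=H\cup\{y,y'\}$, then $H$ is a bundle. Otherwise take an induced $y$–$y'$ path through a component of $G-H-\{y,y'\}$. As $H$ is not a clique, some vertex of $H$ has no neighbor in that component. So Lemma 5.5 applies.
- Suppose that no hole has a full vertex, but a vertex $b$ of a hole $C$ has a twin. Let $y,y'$ be the neighbors of $b$ on $C$, and let $H$ be the component of $G[N(y)\cap N(y')]$ containing $b$ and its twin. An induced path on three vertices in $H$ would give a 4-hole with a full vertex. So $H$ is a clique, and the triple is good. Apply Lemma 5.5 with $P=C-b$.

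Now let $H$ be a bundle with neighbors $y,y'$. It is chordal by (5.1). If $V=H\cup\{y,y'\}$, then $G$ is inflated from a path on three vertices. Since $G$ is prime, $H$ is not a clique, and every non-edge is a diagonal of a 4-hole.

Otherwise, obtain $G'$ by deleting all but one vertex $x$ of $H$. Every other component of $G-\{y,y'\}$ is adjacent to both $y$ and $y'$, so no clique containing $x$ separates $G'$. A clique cutset of $G'$ that avoids $x$ would also separate $G$. Hence $G'$ is prime. It has no universal vertex and is not the octahedron, so it is inflated by induction.

The vertex $x$ lies in no triangle of $G'$. It is therefore neither in nor adjacent to any of the chordal pieces of $G'$. Replacing $x$ by $H$ shows that $G$ is inflated.

Finally, two non-adjacent vertices of $H$ lie on a 4-hole with $y,y'$. Any other non-adjacent pair lies in $G'$ for a suitable choice of $x$, and so lies on a hole. ∎

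*Proof of Theorem 1.2.* If item 1 holds, then $R_2=R_\infty$, and item 2 follows from Lemma 2.2(a) and the Courant–Fischer theorem. Proposition 4.3 shows that item 2 implies item 3, and it proves the final assertion. Every graph is obtained by clique sums from prime induced subgraphs, so item 3 implies item 4 by Proposition 5.7. Item 4 implies item 1 by Lemmas 3.1 and 3.2 and Proposition 3.4. ∎

**Remark 5.8.** No member of $\mathcal O$ can be omitted. One deletion or contraction in a seven-vertex member leaves a graph whose complement has an isolated vertex or an isolated edge. None of the nine six-vertex members has this property. One deletion or contraction in $K_{2,2,2,2}$ gives $K_1\vee K_{2,2,2}$ or $K_3\vee C_4$, and both satisfy item 4.

**Corollary 5.9.** *Whether $\operatorname{sd}(G)\le2$ can be decided in polynomial time.*

*Proof.* Decompose $G$ into prime graphs [19]. In each, delete the universal vertices, and accept the piece if the remainder is empty or an octahedron.

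Otherwise, repeatedly find a bundle by examining the components of the graph left by deleting each non-adjacent pair. Reject if the bundle is not chordal, and otherwise shrink it to one vertex. When no bundle remains, accept exactly if there is no $K_4$ minor. The proof of Proposition 5.7 shows that this test is correct. ∎

## 6 Applications to Cyclic Bands and Euclidean Distances

The cycle pattern of [14] is the first of the cyclic band patterns $C_n^k$, in which entries at cyclic distance at most $k$ are specified. Its good behavior almost never survives a wider band.

**Corollary 6.1.** *Let $k\ge2$ and $n\ge2k+2$, so that $C_n^k$ is not complete. Then $\operatorname{sd}(C_n^k)\le2$ if and only if $(n,k)=(6,2)$.*

*Proof.* The graph is $2k$-connected [9], and its cliques have at most $k+1<2k$ vertices. So it is prime, and it has no universal vertex. If it is admissible, it is therefore inflated or is the octahedron $C_6^2$.

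A 3-connected graph has a $K_4$ minor. So a 3-connected inflated graph consists of two vertices joined to all of a chordal graph. Their degree forces $n=2k+2$, so that they are antipodal. But deleting an antipodal pair from $C_{2k+2}^k$ leaves a graph with a 4-hole. ∎

Now prescribe squared distances on the edges of $G$. A symmetric matrix $D$ with zero diagonal is a Euclidean distance matrix exactly when $A=-\frac12D$ is PSD on $\mathbf 1^\perp$. This is a semidefinite system for forms on $\mathbf 1^\perp$, as in [7]. Let $\operatorname{sd}_E(G)$ be its largest singularity degree over feasible data.

We compare the two problems through the vector dependencies of a configuration, in the spirit of the coning arguments of Connelly and Gortler [5].

**Theorem 6.2.** $\operatorname{sd}_E(G)\le2$ *if and only if* $\operatorname{sd}(G)\le2$.

*Proof.* Fix points with the prescribed distances, and let $R^*$ be their space of affine dependencies. Let $a$ be the restriction to $G$ of any PSD matrix with kernel $R^*$. Write $R_j$ for the facial reduction subspaces of $a$, and $R_j^E$ for those of the distance problem.

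A vector $z\in\mathbf 1^\perp$ lies in the kernel of the form $A$ exactly when $Az\in\mathbb R\mathbf 1$. So in both problems, a certificate over $R$ is a matrix $Y\succeq0$ with range in $R^*$ that is orthogonal to a subspace of $\mathcal N$. These subspaces are, respectively,

$$\{\Delta\in\mathcal N:\Delta R=0\}\qquad\text{and}\qquad\{\Delta\in\mathcal N:\Delta R\subseteq\mathbb R\mathbf 1\}.$$

Hence $R_1^E=R_1$, and $R_j^E\subseteq R_j$ for all $j$.

Let $Y$ be a first certificate with range $R_1$. If $\Delta\in\mathcal N$ and $\Delta R_1\subseteq\mathbb R\mathbf 1$, then $\Delta Y=\mathbf 1c^T$ for some $c$. The diagonal of $\Delta Y$ is zero, because $Y$ and $\Delta$ have disjoint supports. So $c=0$. The two subspaces therefore agree for $R=R_1$, and

$$R_2^E=R_2.\tag{6.1}$$

Suppose that $\operatorname{sd}(G)\le2$. Choose the points to have maximum affine dimension. Then $R^*=R_\infty^E\subseteq R_\infty=R_2=R_2^E$, so two steps suffice.

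Suppose that $\operatorname{sd}(G)>2$. Take the Gram vectors of $\Phi(X_0)$ in Proposition 4.3. They are nonzero, so we may rescale them to lie on an affine hyperplane that avoids the origin. This congruence preserves the pattern and facial reduction, and it makes linear dependencies affine.

The relation $z\notin R_2$ was derived by (K1) and (K2), with (K2) applied only to vectors $w$ produced by (K1). These deductions are also valid for distances, since the constant value of $Aw$ is known from any row in the support of $w$. Thus $z\in R_\infty^E$, while $z\notin R_2^E$ by (6.1). ∎

## 7 Conclusion

We have determined the patterns for which two facial reduction steps always suffice, for both PSD and Euclidean distance completions. In the PSD case they are exactly the patterns on which the vanishing eigenvalues of the parametric path are always $O(\alpha^{1/2})$. Every other pattern contains, as an induced minor, a graph on at most eight vertices that accounts for the slower convergence.

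Two questions remain. Singularity degree at most one has a single excluded induced minor, $C_4$, and degree at most two has sixteen. We do not know whether the list is finite for every fixed degree. Nor do we know whether $\operatorname{sd}(G)\le3$ can be decided in polynomial time.
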